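# Counting Turning Points: A Short Proof of Periodicity in Zero-Sum Triangle Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nagarajan, Mohamed and Piliouras gave a dichotomy for replicator dynamics when three agents play a 2×2 zero-sum game on each edge of a triangle. If there is an interior Nash equilibrium, every interior trajectory is periodic, and it is planar in log-odds coordinates. If there is none, every interior trajectory converges to the boundary. We derive both halves from one observation: on a planar trajectory that never repeats itself, no agent can reverse direction more than twice. The proof uses only calculus and the existence and uniqueness of solutions of differential equations.

## 1 Introduction

Learning agents with opposed interests tend to cycle. In a network of zero-sum games with an interior equilibrium, almost every trajectory of replicator dynamics returns arbitrarily close to its starting point (Piliouras and Shamma, 2014). Exact periodicity of every interior trajectory is a much stronger property. The main theorem of Nagarajan et al. (2018, Theorem 5) establishes it for three agents with two actions each, the **(z-z-z)** games. It also states that without an interior equilibrium the trajectories converge to the boundary.

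Existing proofs of results of this kind treat the two cases by different methods. Periodicity comes from topology, through either the Poincaré–Bendixson theorem or a proof that a level set is a closed curve. Convergence to the boundary comes from a Lyapunov argument, built on a separating hyperplane or on an equilibrium of maximal support.

**Our Results and Techniques.** We prove the whole theorem, for arbitrary payoffs, without these tools. We keep the two known conservation laws, each of which takes one line, and replace the rest by a single lemma.

Consider a planar trajectory that is not periodic, at an instant when one agent is indifferent between her actions. One of the conserved convex functions then has its gradient along that agent's axis. The tangent inequality shows that her strategy is at its strict maximum or strict minimum over all time, which can happen at most twice. So every strategy is eventually monotone and the trajectory converges, necessarily to a boundary point. Both halves of the theorem follow.

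## 2 Preliminaries

### 2.1 Zero-Sum Triangle Games

There are three agents, each with actions $0$ and $1$. If agent $i$ plays $r$ and agent $j$ plays $s$, then $i$ receives $A^{i,j}_{rs}$ from their edge. Her payoff is the sum over her two edges. In a **(z-z-z)** game, $A^{j,i}=-(A^{i,j})^T$ for all $i\neq j$. We assume nothing else about the matrices.

Let $x_i$ be the probability that agent $i$ plays $1$. Her expected gain from playing $1$ instead of $0$ is $v_i(x)=\sum_{j\ne i}a_{ij}x_j+c_i$, where

$$a_{ij}=A^{i,j}_{11}-A^{i,j}_{10}-A^{i,j}_{01}+A^{i,j}_{00},\qquad c_i=\sum_{j\neq i}\big(A^{i,j}_{10}-A^{i,j}_{00}\big).$$

The zero-sum condition gives $a_{ji}=-a_{ij}$, so we can write $v$ with a cross product:

$$v(x)=w\times x+c,\qquad w=(-a_{23},\,a_{13},\,-a_{12}). \tag{1}$$

We regard $v$ as an affine map on all of $\mathbb R^3$, and we put $K=w\cdot c$. The interior Nash equilibria are the fully mixed profiles at which all agents are indifferent, that is, the zeros of $v$ in $(0,1)^3$.

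### 2.2 Replicator Dynamics

The replicator equations are $\dot x_i=x_i(1-x_i)v_i(x)$. On $(0,1)^3$ we use the log-odds $z_i=\ln\frac{x_i}{1-x_i}$, in which the equations become

$$\dot z=v(x),\qquad x_i=\frac{e^{z_i}}{1+e^{z_i}}. \tag{2}$$

The vector field is smooth and bounded in $z$, so solutions are unique and exist for all $t\in\mathbb R$. We call them *interior trajectories*. Such a trajectory converges to the boundary of the cube exactly when $\|z(t)\|\to\infty$ as $t\to\infty$.

Rest points count as periodic. By uniqueness, a trajectory that visits some point twice is periodic.

## 3 Global Analysis of Zero-Sum Triangles

### 3.1 Invariant Functions

For any $q\in\mathbb R^3$, inside the cube or not, define

$$H_q(z)=\sum_{i=1}^3\big(\ln(1+e^{z_i})-q_iz_i\big),\qquad\text{so that}\qquad \nabla H_q(z)=x-q .$$

When $q$ is a strategy profile, this is the cross entropy of $q$ and $x$. Each summand has a strictly increasing derivative. Hence $H_q$ is strictly convex and satisfies the tangent inequality

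$$H_q(z')-H_q(z)>(x-q)\cdot(z'-z)\qquad\text{for all } z'\neq z. \tag{3}$$

The following conservation laws are known (see Section 4.3).

**Lemma 1.** *Along every interior trajectory, $w\cdot\dot z=K$. Moreover, $H_q(z(t))$ is constant for every $q\in\mathbb R^3$ with $v(q)=0$.*

**Proof** The first claim holds because $w\cdot(w\times x)=0$. If $v(q)=0$, then $\dot z=w\times(x-q)$, which is orthogonal to $\nabla H_q(z)=x-q$. ∎

### 3.2 Turning Points

**Lemma 2.** *If $K=0$, every interior trajectory that is not periodic converges to a point on the boundary of the cube.*

**Proof** We first show that each $z_i$ is eventually monotone. Let $e_i$ be the $i$-th unit vector. If $w\times e_i=0$, then $\dot z_i=c_i$ is constant and there is nothing to prove.

Otherwise, let $t$ be any time with $\dot z_i(t)=0$. The vector $\dot z(t)=v(x(t))$ is orthogonal to $e_i$, and also to $w$ because $K=0$. Hence it equals $\lambda\,(w\times e_i)$ for some $\lambda\in\mathbb R$. By (1), the point $q=x(t)-\lambda e_i$ satisfies $v(q)=0$. The trajectory visits no point twice, so Lemma 1 and (3) give

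$$0=H_q(z(s))-H_q(z(t))>\lambda\,\big(z_i(s)-z_i(t)\big)\qquad\text{for all } s\neq t. \tag{4}$$

Thus $t$ is either the unique global maximizer or the unique global minimizer of $z_i$. So the continuous function $\dot z_i$ has at most two zeros, and $z_i$ is eventually monotone.

Each $x_i$ is therefore bounded and eventually monotone, and $x(t)$ converges to some $p\in[0,1]^3$. Suppose that $p$ is interior. Then $z(t)$ has a finite limit $z^*$ while $\dot z(t)\to v(p)$, which forces $v(p)=0$. By Lemma 1, $H_p(z(t))=H_p(z^*)$ for all $t$. But $\nabla H_p(z^*)=0$, so $z^*$ is the unique minimizer of $H_p$ by (3). The trajectory is then a rest point, a contradiction. ∎

### 3.3 The Dichotomy for Z-Z-Z Games

**Theorem 3** (Nagarajan et al., 2018, Theorem 5)**.** *Consider replicator dynamics in any **(z-z-z)** game.*

*(a) If the game has an interior Nash equilibrium, then every interior trajectory lies in a plane in the coordinates $z$ and is periodic.*

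*(b) Otherwise, every interior trajectory converges to the boundary.*

**Proof** (a) Let $q\in(0,1)^3$ satisfy $v(q)=0$. Then $K=w\cdot v(q)=0$, so the trajectory stays in the plane $w\cdot z=w\cdot z(0)$. (If $w=0$, then $c=0$ and the trajectory is a single point.) Since $\ln(1+e^u)\ge\max(0,u)$, we have

$$H_q(z)\ \ge\ \sum_i\min(q_i,1-q_i)\,|z_i| .$$

The left side is constant along the trajectory, so $z(t)$ is bounded and $x(t)$ cannot converge to the boundary. By Lemma 2 the trajectory is periodic.

(b) If $K\ne0$, then $w\cdot z(t)=w\cdot z(0)+Kt$, so $\|z(t)\|\to\infty$. If $K=0$, then by Lemma 2 it suffices to rule out periodic trajectories. A trajectory with period $T>0$ has mean $\bar x=\frac1T\int_0^Tx(t)\,dt\in(0,1)^3$. Since $v$ is affine,

$$v(\bar x)=\frac1T\int_0^T v(x(t))\,dt=\frac{z(T)-z(0)}{T}=0 .$$

So $\bar x$ would be an interior Nash equilibrium, contrary to the hypothesis. ∎

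**Corollary 4** (Nagarajan et al., 2018, Corollary 6)**.** *A **(z-z-z)** game has a periodic interior trajectory exactly when it has an interior Nash equilibrium.*

**Proof** A periodic interior trajectory does not converge to the boundary, so this follows from Theorem 3. ∎

## 4 Discussion of Results

The proof is complete, and nothing in this section is needed for it.

### 4.1 Games with K = 0 and No Interior Equilibrium

The original argument proves convergence to the boundary when $K\neq0$, and it identifies $K=0$ with the existence of an interior equilibrium. However, the zeros of $v$ may all lie outside the cube. For example, take

$$A^{1,2}=\begin{bmatrix}0&1\\1&1\end{bmatrix},\qquad A^{1,3}=\begin{bmatrix}0&1\\1&3\end{bmatrix},\qquad A^{2,3}=\begin{bmatrix}0&0\\0&-1\end{bmatrix}.$$

Here $w=(1,1,1)$ and $c=(2,-1,-1)$, so $K=0$. Yet $v_1(x)=x_3-x_2+2$ is positive on the whole cube, so there is no interior equilibrium. Lemma 2 covers such games, with the stronger conclusion that each interior trajectory converges to a single boundary point.

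### 4.2 Where the Hypotheses Enter

The essential use of three agents is that two orthogonality conditions in $\mathbb R^3$ determine a direction. This lets us reach a zero of $v$ by changing only the coordinate of the indifferent agent. That zero need not be a strategy profile, which is why Lemma 1 allows every $q\in\mathbb R^3$.

The zero-sum condition makes the conserved functions convex. For the **(c-c-z)** games, which Nagarajan et al. (2018) treat separately, the invariant is a difference of cross entropies and (3) fails. We make no claim about triangles with coordination edges.

### 4.3 Related Work

**Borrowed ingredients.** The identity $w\cdot\dot z=K$, and its use for planarity and for the case $K\ne0$, are due to Nagarajan et al. (2018). Conservation of cross entropy goes back to Akin and Losert (1984) for single-population zero-sum games and to Piliouras and Shamma (2014) for networks. Our convex form of it is the coupling function of Mertikopoulos et al. (2018). Zeros of $v$ that may lie outside the strategy space are the *formal equilibria* that Alishah and Duarte (2015) use to build Hamiltonians. The equation $\dot z=w\times\nabla H_q$ is an instance of the mechanics of Nambu (1973). Averaging over a period to find an equilibrium is Volterra's classical argument (see Hofbauer and Sigmund, 1998). Further conservation laws for network games and three-agent games appear in Nagarajan et al. (2020) and Fujimoto et al. (2024).

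**Earlier proofs of periodicity.** Nagarajan et al. (2018) combine the Poincaré–Bendixson theorem with the recurrence theorem of Piliouras and Shamma (2014), which rests on volume preservation and Poincaré recurrence. Boone and Piliouras (2019) use Poincaré–Bendixson for single-population games with three strategies. They point out that periodicity needs more than an immediate combination of that theorem with recurrence.

The other approach is through level sets, as in the textbook treatment of the predator–prey equations and of 2×2 games (Hofbauer and Sigmund, 1998). The closest recent work is that of Yin et al. (2026) on single-population games with four strategies. They also vary the equilibrium in the entropy invariant. They choose two invariants whose level sets meet transversally and away from the rest points, and they use the preimage theorem to identify the components of the intersection as circles.

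The shortest route to Theorem 3(a) that we can assemble from this literature is of the second kind. One restricts $H_q$ to the invariant plane and locates its minimizer. One then shows that the other level sets are closed curves without rest points, and that a trajectory runs all the way around its curve. This proves part (a) only.

**Earlier proofs of convergence to the boundary.** The classical exclusion principle (Hofbauer and Sigmund, 1998, Theorem 7.6.1) obtains a Lyapunov function from a separating hyperplane and then examines limit sets. For zero-sum games one can instead use the divergence from an equilibrium of maximal support (Akin and Losert, 1984; Piliouras and Shamma, 2014; Mertikopoulos et al., 2018). These arguments apply in any dimension, whereas ours does not.

**What is new.** Lemma 2 replaces both the topological argument for (a) and the separate Lyapunov argument for (b). It needs no description of a level set or a limit set. Tracking monotonicity between nullclines is familiar from the phase-plane analysis of predator–prey systems (Hirsch and Smale, 1974). Our contribution is the global count of turning points in (4) and its use for both halves of the theorem, which we have not seen in earlier work.

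## 5 Conclusion

In a zero-sum triangle with $K\neq0$, a linear drift carries every interior trajectory to the boundary. When $K=0$, convexity leaves a trajectory two options: it repeats itself, or each agent turns at most twice and play converges to a boundary point. An interior equilibrium excludes the second option, and its absence excludes the first.
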